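\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bp}{\mathbb{B}_p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Exact support recovery from quantized measurements with prior information and $\ell_p$ constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weighted Basis Pursuit Dequantizer ($\omega$-BPDQ$_p$) takes an estimate of the support as input. We ask when it returns the true support as output. For Gaussian measurements passed through a dithered uniform quantizer, we find the sharp threshold. One formula covers all $p\in[2,\infty]$, including exponents that grow with the dimension, and below the threshold every constraint radius fails. For an $s$-sparse vector in $\mathbb{R}^N$ and large $p$, the unweighted decoder needs about $\min\{e\,p\,s\log N,\ sN^2\}$ measurements. Weights change the constant in the first term and the exponent in the second. The quantization error turns out to help: at $p=5\log N$, order $s\log^2N$ quantized measurements suffice, whereas $N$ unquantized measurements fail at every positive radius.
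\end{abstract}

\section{Introduction}
Compressive sensing seeks a sparse vector $x\in\mathbb{R}^N$ from measurements $y=\Phi x+n$, where $\Phi\in\mathbb{R}^{m\times N}$ and $n$ is noise. Throughout, $\Phi$ has independent $\mathcal N(0,1)$ entries, $S$ is the support of $x$, and $s=|S|$.

An estimate $\widetilde T$ of $S$ is often available, for example from the previous frame of a time series \cite{vaswani,friedlander}. It enters the decoder through the weights $\omega_j=\theta$ for $j\in\widetilde T$ and $\omega_j=1$ otherwise, where $\theta\in(0,1]$.

In a digital system the noise comes from quantization. Let $Q_\alpha[v]=\alpha\lfloor v/\alpha\rfloor+\alpha/2$ be the mid-riser quantizer, and let the dither $\xi$ be uniform on $[-\alpha/2,\alpha/2]^m$ and independent of $\Phi$. We observe
\begin{equation}\label{model}
y=Q_\alpha[\Phi x+\xi]-\xi=\Phi x+n .
\end{equation}
The dither makes the usual uniform error model exact: $n$ is uniform on $[-\alpha/2,\alpha/2]^m$ and independent of $\Phi$ \cite{gray}.

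For such errors, Jacques, Hammond and Fadili \cite{jac} proposed an $\ell_p$ constraint. Liu and Liang \cite{liu} combined it with weights in the $\omega$-BPDQ$_p$ model
\begin{equation}\label{prog}
\min_{x'\in\mathbb{R}^N}\|x'\|_{\omega,1}\ \text{ subject to }\ \|\Phi x'-y\|_p\le\epsilon ,\qquad \|x'\|_{\omega,1}=\sum_j\omega_j|x'_j| .
\end{equation}
The guarantees in \cite{jac,liu,dirksen,mosh} bound the norm of the error. If the output is to supply the next prior, however, its support also matters. When does \eqref{prog} return exactly the signed support of $x$, and how does the answer depend on $p$ and $\omega$?

For $p=2$, Wainwright \cite{wain} found the threshold $2s\log(N-s)$, and weights were treated in \cite{zhang}. Degraux et al.\ \cite{degraux} gave deterministic criteria for $p\in\{1,2,\infty\}$ when the noise is small compared with the radius. They observed numerically that the support is unstable for $p=\infty$, and left larger noise and specific noise models aside. Without noise, the dual vector for $p=\infty$ is a minimum $\ell_1$ norm interpolator, whose Euclidean norm was determined by Wang, Donhauser and Yang \cite{wang}; see also \cite{kur}. Their estimate corresponds to the noiseless case of the term $s\log(m/s)$ below.

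In Section \ref{sec:main} we find the threshold in the presence of the quantization error, for all exponents and all radii (Theorem \ref{main}). The cost of the exponent is only linear in $p$. A small-noise analysis cannot detect this, because the conclusion is false when the noise is removed (Proposition \ref{exact}). In the linear regime, the solution with the correct support also has error of order $\alpha/p$ once $m\gtrsim ps\log N$. This holds for a fixed sparse signal; the bound of \cite{jac}, which also covers compressible signals, is $\alpha/\sqrt{p+1}$ for $m\gtrsim(s\log(N/s))^{p/2}$.

We use dual certificates as in \cite{fuchs,wain}, and a reduction to a scalar problem in the spirit of \cite{stojnic,thram}. The main new ingredients are an inequality for the projection onto the $\ell_p$ ball that is uniform in $p$, and a bound on the length of the path of certificates. Section \ref{sec:num} evaluates the radius and the threshold in examples.

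We close with notation. The unit $\ell_p$ ball of $\mathbb{R}^m$ is $\Bp$, the conjugate exponent is $p^*$, and $\dist$ is Euclidean distance. We put
\[
k=s-1,\qquad \lambda=\log N,\qquad L=\log(m/s),\qquad \bar t=\max\{|t|,1/m\}\quad(t\in\mathbb{R}).
\]
The abbreviation w.h.p.\ means with probability tending to one as $N\to\infty$. The constant $C$ and the constants implied by $O$, $\lesssim$ and $\asymp$ depend only on parameters declared fixed, never on $p$.

\section{$\omega$-BPDQ$_p$ and Its Support Recovery Threshold}\label{sec:main}

We first state the results. We then reduce them to the size of one inner product, study a scalar model of this inner product, and transfer the scalar estimates to Gaussian matrices.

\subsection{The threshold}

\begin{definition}
Let $U$ be uniform on $[-1,1]$, let $g\sim\mathcal N(0,1)$ be independent of $U$, and put $Z_\sigma=U+\sigma g$. For $2\le p<\infty$ define
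\[
\kappa_p(\sigma)=\frac{\E|Z_\sigma|^{2p-2}}{\big((p-1)\,\sigma\,\E|Z_\sigma|^{p-2}\big)^2},\qquad \kappa_p=\inf_{\sigma>0}\kappa_p(\sigma),
\]
and let $\kappa_\infty=\infty$. With $\log0=-\infty$, set
\[
R=\max\Big\{\frac m{\kappa_p},\ s\log\frac ms\Big\},\qquad
K=2\Big(\sum_{j\in S}\omega_j^2\Big)\max\big\{\log N,\ \theta^{-2}\log|\widetilde T\setminus S|\big\}.
\]
\end{definition}

Clearly $\kappa_2=1$. Lemma \ref{kappa} shows that $\kappa_p\sim ep/2$ as $p\to\infty$.

\begin{theorem}\label{main}
Fix $\theta\in(0,1]$, $\eta\in(0,1)$ and $C_0\ge1$. Let $x$, $\widetilde T$, $m$, $\alpha$ and $p\in[2,\infty]$ be deterministic and depend on $N$ in any way such that
\begin{equation}\label{range}
\log^8N\le s=o(m),\qquad m\le N^{C_0},\qquad |S\cup\widetilde T|\le N/2 .
\end{equation}
Let $y$ be given by \eqref{model}.
\begin{enumerate}
\item[(i)] If $R\le(1-\eta)K$, then w.h.p.\ there is no $\epsilon\ge0$ for which \eqref{prog} has a solution $\hat x$ with $\sign\hat x=\sign x$.
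\item[(ii)] Suppose $R\ge(1+\eta)K$ and $\min_{j\in S}|x_j|\ge\alpha$. There is a radius $\epsilon$, depending only on $\alpha,m,s,p,\eta$, such that w.h.p.\ \eqref{prog} has a unique solution $\hat x$, and $\sign\hat x=\sign x$.
\item[(iii)] If in (ii) also $R=m/\kappa_p$, then w.h.p.\ $\|\hat x-x\|_2\asymp\alpha/p$.
\end{enumerate}
\end{theorem}

Thus the transition occurs at
\begin{equation}\label{mstar}
m^*=\min\{\kappa_pK,\ s\,e^{K/s}\},
\end{equation}
with the sharp constant in the first term and the sharp exponent in the second. The next statement shows that the quantization error is responsible for the linear growth in $p$.

\begin{proposition}\label{exact}
Assume \eqref{range}, $\theta=1$, $m\le N$ and $p\ge5\log N$. If $y=\Phi x$, then w.h.p.\ there is no $\epsilon>0$ for which \eqref{prog} has a solution with $\sign\hat x=\sign x$.
\end{proposition}

For $p=5\log N$ and quantized data, \eqref{mstar} is asymptotic to $5e\,s\log^2N$. The radius $\epsilon=0$ is excluded from Proposition \ref{exact} because it gives Basis Pursuit, in which $p$ plays no role.

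In the proofs we rescale so that $\alpha=2$. Note that $K\asymp s\lambda$.

\subsection{Dual certificates}

Let $b=(\omega_j\sign x_j)_{j\in S}$, and let the columns of $V\in\mathbb{R}^{s\times k}$ be an orthonormal basis of $b^\perp$. Put
\[
G=\Phi_Sb/\|b\|_2,\qquad B=\Phi_SV,\qquad w_t=n+tG .
\]
Then $G$ and $B$ are standard Gaussian, and $n$, $G$, $B$ and the columns $\Phi_j$, $j\notin S$, are independent. Every $\hat x$ supported in $S$ can be written as
\begin{equation}\label{param}
\hat x_S=x_S-tb/\|b\|_2-Vh,\qquad\text{so that}\qquad y-\Phi\hat x=w_t+Bh .
\end{equation}
Define
\[
F(w)=\min_h\|w+Bh\|_p=\max\{\ip wu: B^Tu=0,\ \|u\|_{p^*}\le1\}.
\]
Almost surely $F>0$ on $\operatorname{span}(n,G)\setminus\{0\}$ and the minimizer $h$ is unique. For $p=\infty$, uniqueness is Haar's theorem, since all $k\times k$ minors of $B$ are nonzero. Finally, let
\[
\mathcal U(w)=\{u:\|u\|_2=1,\ B^Tu=0,\ \ip wu=F(w)\|u\|_{p^*}\},\qquad
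\Gamma(u)=\|b\|_2\max_{j\notin S}\frac{|\ip{\Phi_j}u|}{\omega_j}.
\]
When $F(w)>0$, the elements of $\mathcal U(w)$ are the normalized subgradients of $F$ at $w$.

\begin{lemma}\label{cert}
Let $\hat x$ be given by \eqref{param} and satisfy $\sign\hat x=\sign x$.
\begin{enumerate}
\item[(a)] If $\hat x$ solves \eqref{prog}, then $\ip Gu\ge\Gamma(u)$ for some $u\in\mathcal U(w_t)$.
\item[(b)] If $\epsilon=F(w_t)=\|w_t+Bh\|_p$ and $\ip Gu>\Gamma(u)$ for some $u\in\mathcal U(w_t)$, then $\hat x$ is the unique solution.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A unit vector $u$ separates $\{\Phi x':\|x'\|_{\omega,1}<\|\hat x\|_{\omega,1}\}$ from $y-\epsilon\Bp$, and $\Phi\hat x$ lies in both closures. Hence $\Phi^Tu\in\vartheta\,\partial\|\hat x\|_{\omega,1}$ for some $\vartheta\ge0$, and $\ip u{y-\Phi\hat x}=\epsilon\|u\|_{p^*}$. The first relation says that $B^Tu=0$, $\vartheta=\ip Gu/\|b\|_2$ and $\Gamma(u)\le\ip Gu$. Since $\epsilon\ge F(w_t)$, the second gives $u\in\mathcal U(w_t)$.

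(b) For feasible $x'$, H\"older's inequality gives $\ip{\Phi^Tu}{x'}\ge\ip{\Phi^Tu}{\hat x}=\vartheta\|\hat x\|_{\omega,1}$, where $\vartheta=\ip Gu/\|b\|_2>0$. The left side is at most $\vartheta\|x'\|_{\omega,1}$, strictly so unless $x'$ is supported in $S$. Thus $\hat x$ is optimal, and every solution has the form \eqref{param} with the same $t$. Uniqueness of $h$ finishes the proof.
\end{proof}

To exclude all radii at once, we need a lower bound for $\Gamma$ along the whole path of certificates.

\begin{lemma}\label{off}
Fix $\eta\in(0,1)$. If a unit vector $u$ is a function of $(n,G,B)$, then w.h.p.\ $\Gamma(u)^2\le(1+\eta/2)K$. Moreover, w.h.p.
\[
\Gamma(u)^2>(1-\eta/2)K\qquad\text{for all }u\in\mathcal U(G)\cup\bigcup_{t\in\mathbb{R}}\mathcal U(w_t).
\]
\end{lemma}

\begin{proof}
The first claim is a union bound over $[N]\setminus(S\cup\widetilde T)$ and $\widetilde T\setminus S$. Of these two sets, take the one corresponding to the maximum in $K$. Its size $M$ is at least $N^{\theta^2}/2$. By independence, each fixed unit vector satisfies
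\begin{equation}\label{tail}
\PP\big(\Gamma(u)^2\le(1-\eta/4)K\big)\le\exp(-M^{\eta/5}).
\end{equation}

By homogeneity and symmetry it suffices to treat the two segments $X+vY$, $|v|\le1$, with $(X,Y)=(n,G)$ or $(G,n)$. Along each segment the subgradients of $F$ almost surely form a curve. For $p<\infty$, this holds because $F$ is $C^1$ where it is positive. For $p=\infty$, $F$ is the support function of a polytope, and the generic plane $\operatorname{span}(n,G)$ meets its normal cones of codimension at least two only at $0$. The subgradients then form a path of vertices and edges.

Let $\tilde F$ be a mollification of $F$. It is convex and $|\partial_i\tilde F|\le1$. The density of $X_i$ has total variation at most one, so integration by parts in $X_i$ gives $\E[\partial_i^2\tilde F(X+vY)\mid Y,B]\le1$. Since the Hessian is positive semidefinite,
\[
\E\int_{-1}^1\|\nabla^2\tilde F(X+vY)\,Y\|_2\,dv\le\E\int_{-1}^1\|Y\|_2\operatorname{tr}\nabla^2\tilde F(X+vY)\,dv\le2m^{3/2}.
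\]
The mollified gradients converge to $\nabla F$ wherever it exists. By lower semicontinuity of length and Fatou's lemma, each curve has expected length at most $2m^{3/2}$.

Hence w.h.p.\ both curves have $m^{-2}$-nets of size $O(m^4)$, determined by $(n,G,B)$. Their points have Euclidean norm at least $m^{-1/2}$, and w.h.p.\ $\max_j\|\Phi_j\|_2\le2\sqrt m$. After normalization, passing to the net therefore changes $\Gamma$ by $o(\sqrt K)$. A union bound with \eqref{tail} completes the proof.
\end{proof}

It remains to compare $\ip Gu$ with $\sqrt K$.

\subsection{Projection onto the $\ell_p$ ball}

For $p<\infty$, let $\psi(z)=|z|^{p-1}\sign z$, and let $\mathcal D_p$ consist of the functions defined by $D(z)=\gamma\psi(z-D(z))$, $\gamma>0$. Let $\mathcal D_\infty$ consist of the soft thresholding functions. If a vector lies outside $\epsilon\Bp$, the difference between the vector and its Euclidean projection onto $\epsilon\Bp$ is obtained by applying some $D\in\mathcal D_p$ entrywise.

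Each $D$ is odd, nondecreasing and $1$-Lipschitz. Put $\nu=1/(p-1)$, with $\nu=0$ for $p=\infty$. On $z>0$, implicit differentiation gives $D=(D+\nu(z-D))D'$ almost everywhere, so
\begin{equation}\label{ode}
D\le(D+\nu z)D'\le\big(D^2/2+\nu zD\big)' .
\end{equation}
For a random variable, $\|\cdot\|$ denotes the $L^2$ norm. Define
\[
a=a(\sigma,D)=\frac{\|D(Z_\sigma)\|}{\sigma},\qquad
\rho=\rho(\sigma,D)=\frac{\E[gD(Z_\sigma)]}{\|D(Z_\sigma)\|},\qquad \varsigma=\min\{\sigma,1\}.
\]
The quantity $\sqrt m\rho$ will play the role of $\ip Gu$.

\begin{lemma}\label{scalar}
Let $D\in\mathcal D_p$ and $\sigma>0$. Parts (c) and (d) concern sequences of parameters.
\begin{enumerate}
\item[(a)] $0\le\rho\le C\sqrt\varsigma$.
\item[(b)] For every $\Lambda\ge1$,
\[
\Big[1-\nu\Big(\frac{\sqrt{2\Lambda}}\sigma+2\Lambda\Big)\Big]\rho\le\Lambda a+C\big(\varsigma\sqrt\Lambda\,e^{-\Lambda}\big)^{1/2}.
\]
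\item[(c)] If $p\varsigma=O(1)$ and $a=o(p^{-1/2})$, then $\rho=\kappa_p(\sigma)^{-1/2}+o(p^{-1/2})$.
\item[(d)] If $\sigma\asymp1$, $L\to\infty$, $p\ge L^2$ and $a^2=e^{-L+o(L)}$, then $\rho\ge(1-o(1))La$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density $f$ of $Z=Z_\sigma$ is even and decreasing on $[0,\infty)$, and $2\sigma f(0)\le\varsigma$. Let
\[
\mu(z)=\E[g\mid Z=z]=-\sigma f'(z)/f(z)=(z-\E[U\mid Z=z])/\sigma .
\]
Since $\E[U\mid Z=z]$ is nondecreasing, $\mu'\le1/\sigma$. Hence $(\mu^2/2)'\le(-\log f)'$ on $z\ge0$, and there
\begin{equation}\label{mu}
(z-1)_+/\sigma\le\mu(z)\le\sqrt{2\log(f(0)/f(z))}.
\end{equation}
Write $I=\E[gD(Z)]=2\int_0^\infty D\mu f\ge0$.

(a) The substitution $v=f(z)/f(0)$ gives $\rho^2\le\E\mu(Z)^2\le\varsigma\int_0^1\sqrt{2\log(1/v)}\,dv$.

(b) Choose $z_0>0$ with $f_0:=f(z_0)=e^{-\Lambda}f(0)$. By \eqref{mu}, $\mu\le\sqrt{2\Lambda}$ on $[0,z_0]$, and $z_0\le1+\sigma\sqrt{2\Lambda}$. Splitting $f=(f-f_0)_++\min\{f,f_0\}$ gives
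\[
I\le2\sqrt{2\Lambda}\int_0^{z_0}D\,(f-f_0)+2\int_0^\infty D\mu\min\{f,f_0\}.
\]
By \eqref{ode} and integration by parts, the first term is at most
\[
\frac{2\sqrt{2\Lambda}}\sigma\int_0^{z_0}\Big(\frac{D^2}2+\nu zD\Big)\mu f\le\frac\Lambda\sigma\|D(Z)\|^2+\frac{\nu z_0\sqrt{2\Lambda}}\sigma\,I .
\]
By Cauchy--Schwarz and the substitution in (a), the second is at most
\[
\|D(Z)\|\Big(\varsigma\int_0^1\sqrt{2\log(1/v)}\,\min\{1,e^{-\Lambda}/v\}^2\,dv\Big)^{1/2}\le C\|D(Z)\|\big(\varsigma\sqrt\Lambda e^{-\Lambda}\big)^{1/2}.
\]
Dividing by $\|D(Z)\|$ proves (b).

(c) Integrating over $U$ gives $1\le(j+1)\E|Z|^j\le\E e^{(j+1)\sigma|g|}$. If $\sigma\ge1$, then $p$ is bounded. In either case,
\begin{equation}\label{mom}
\E|Z|^j\asymp(1+\sigma)^j/p\qquad(p\le j\le4p).
\end{equation}
By convexity of $\psi$ on $z\ge0$, we have $0\le\gamma\psi-D\le(p-1)\gamma^2z^{2p-3}$ there. With $\zeta=\gamma p(1+\sigma)^{p-2}$, \eqref{mom} yields
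\[
\|\gamma\psi(Z)-D(Z)\|\le C\zeta\|\gamma\psi(Z)\|,\qquad \|\gamma\psi(Z)\|/\sigma\gtrsim\zeta/\sqrt p .
\]
As $|D|$ increases with $\gamma$, the assumption on $a$ forces $\zeta\to0$. The normalizations of $D(Z)$ and $\psi(Z)$ thus differ by $o(1)$ in $L^2$. Now use $\|\mu(Z)\|=O(p^{-1/2})$ and $\E[g\psi(Z)]=(p-1)\sigma\E|Z|^{p-2}$.

(d) Fix $\delta\in(0,1)$, and put $\mu_1=(1-\delta)\sqrt{2L}$ and $z_1=1+\sigma\mu_1$. Since $\PP(Z>z_1+2)\ge e^{-(1-\delta)^2L+o(L)}$, eventually $D(z_1+2)\le1$. The definition of $D$ then gives $D(z_1)\le(z_1/(z_1+1))^{p-1}=o(a)$, with $D(z_1)=0$ if $p=\infty$. Using $D'\le1$ and $\mu\ge\mu_1$ on $[z_1,\infty)$,
\[
I\ge\mu_1\int_{z_1}^\infty(D^2)'f=\frac{\mu_1}\sigma\int_{z_1}^\infty\big(D^2-D(z_1)^2\big)\mu f\ge\frac{\mu_1^2}{2\sigma}\big(\sigma^2a^2-D(z_1)^2\big).
\]
So $\rho\ge((1-\delta)^2-o(1))La$, and $\delta$ is arbitrary.
\end{proof}

\begin{lemma}\label{kappa}
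We have $\kappa_p\asymp p$ on $[2,\infty)$, and $\kappa_p\sim ep/2$ as $p\to\infty$. For fixed $\beta>0$ there are $\beta'\in(0,1/4)$ and numbers $\sigma_p\asymp1/p$, equal to $1/p$ for large $p$, with the following properties for all $p\in[2,\infty)$:
\begin{enumerate}
\item[(a)] $\kappa_p(\sigma)\le(1+\beta)\kappa_p$ whenever $|\sigma/\sigma_p-1|\le2\beta'$;
\item[(b)] the ratios $\E|Z_{(1\pm\beta')\sigma_p}|^p/\E|Z_{\sigma_p}|^p$ are bounded away from $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $|v|\le1$ we have $2(j+1)\E|U+v|^j=(1+v)^{j+1}+(1-v)^{j+1}$. By dominated convergence, locally uniformly in $r>0$ as $p\to\infty$,
\begin{equation}\label{limit}
p\,\E|Z_{r/p}|^p\to e^{r^2/2},\qquad \frac{\kappa_p(r/p)}p\to\frac{e^{r^2}}{2r^2}.
\end{equation}
The last function has minimum $e/2$ at $r=1$.

For fixed $p$ and $\sigma$, letting $\gamma\to0$ gives $a\to0$ and $\rho\to\kappa_p(\sigma)^{-1/2}$. Hence $\kappa_p(\sigma)\gtrsim1/\varsigma$ by Lemma \ref{scalar}(a). In particular, $\kappa_p(\sigma)/p\to\infty$ if $p\varsigma\to0$. The same holds if $p\varsigma\to\infty$, by Lemma \ref{scalar}(b) with $\Lambda=\sqrt{p\varsigma}$. Together with \eqref{limit}, this proves all claims for $p$ above some $p_0(\beta)$.

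For $p\le p_0$ they follow by compactness. Indeed, $\kappa_p(\sigma)$ extends to a positive continuous function on $[2,p_0]\times(0,\infty]$ that tends uniformly to infinity as $\sigma\to0$, and $\E|Z_\sigma|^p$ is strictly increasing in $\sigma$.
\end{proof}

\subsection{With Gaussian matrices}

Let $H\sim\mathcal N(0,I_m)$ be independent of everything else. We use three published results.
\begin{itemize}
\item \emph{Escape through a mesh} (\cite{gordon}; \cite[Theorem 9.21]{fr}). If a subset $A$ of the unit sphere satisfies $\E\sup_{u\in A}\ip Hu\le\sqrt k-1-r$ with $r>0$, then $\ker B^T$ misses $A$ with probability at least $1-e^{-r^2/2}$.
\item \emph{The kinematic bound} \cite[Theorem 7.1]{almt}. For a closed convex cone $\mathcal C$, let $\Pi_{\mathcal C}$ be the Euclidean projection and $\delta(\mathcal C)=\E\|\Pi_{\mathcal C}H\|_2^2$. If $\delta(\mathcal C)=k+r$ with $r>0$, then $\ker B^T\cap\mathcal C\ne\{0\}$ with probability at least $1-C\exp(-r^2/(C\delta(\mathcal C)))$.
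\item \emph{Relative deviations} (\cite[Theorem 5.1]{bbl} and Sauer's lemma). Take $m$ independent points with law $P$, and a class of sets of VC dimension $q\le m$. With probability at least $1-1/N$, the number of points in each set $A$ of the class differs from $mP(A)$ by at most $C(\sqrt{r\,mP(A)}+r)$, where $r=q\log(em/q)+\lambda$.
\end{itemize}

Consider the convex function
\[
\Delta_\epsilon(t,\tau)=\dist(n+tG+\tau H,\epsilon\Bp).
\]

\begin{lemma}\label{grad}
W.h.p.\ the following holds uniformly over $\epsilon>0$ and $(t,\tau)\ne0$. If $\sigma=\sqrt{t^2+\tau^2}$ and $\Delta=\Delta_\epsilon(t,\tau)\ge\lambda^3\bar\sigma$, then for some $D\in\mathcal D_p$,
\begin{equation}\label{gradeq}
\Delta=(1+o(1))\sqrt m\,\sigma\,a(\sigma,D),\qquad
\nabla\Delta=(1+o(1))\sqrt m\,\rho(\sigma,D)\frac{(t,\tau)}\sigma+O(\lambda^2),
\end{equation}
where the factors $1+o(1)$ are scalars. In particular, $\Delta_\epsilon$ varies by $O(\lambda^3\bar\sigma)$ on the circle of radius $\sigma$ about the origin.
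\end{lemma}

\begin{proof}
For a large constant $C_1$, w.h.p.\ $G_i^2+H_i^2\le C_1^2\lambda$ for all $i$. Also, w.h.p.\ the relative deviation bound holds, with $r=O(\lambda)$, for the points $(n_i,G_i,H_i)$ and all intersections of two half-spaces of $\mathbb{R}^3$. We work on this event.

Let $z=n+tG+\tau H$, and let $D(z)$ be its projection residual. Then $\Delta=\|D(z)\|_2$ and $\nabla\Delta=(\ip G{D(z)},\ip H{D(z)})/\Delta$. In the expectations below, $D$ is held fixed. Put
\[
\pi(v)=m\PP(|Z_\sigma|>v),\quad \Delta_0^2=m\E D(Z_\sigma)^2,\quad v_1=1+C_1\sigma\sqrt\lambda\ge\|z\|_\infty,\quad M=D(v_1)+\sigma .
\]
We have $\pi(v)D(v)^2\le\Delta_0^2$ and $\pi(1-2\lambda^2/m)\ge\lambda^2$. Since $D$ is $1$-Lipschitz,
\[
M\le\Delta_0/\lambda+C\lambda^2\bar\sigma\le C(\Delta_0+\Delta)/\lambda .
\]

Write $\Delta^2=\int_0^\infty(D^2)'(v)\,\#\{i:|z_i|>v\}\,dv$ and $\Delta_0^2=\int_0^\infty(D^2)'\pi$. By the choice of $C_1$, the range $v>v_1$ contributes at most $M^2$. On $[0,v_1]$, apply the deviation bound and Cauchy--Schwarz. This gives
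\[
|\Delta^2-\Delta_0^2|\le C(\sqrt\lambda\,\Delta_0M+\lambda M^2),\qquad\text{hence}\qquad|\Delta-\Delta_0|\le C\sqrt\lambda\,M .
\]
Therefore $\Delta=(1+o(1))\Delta_0$ and $M=O(\Delta_0/\lambda)$.

Next, $\ip G{D(z)}=\int_0^\infty D'(v)\sum_iG_i\sign(z_i)\mathbf 1_{\{|z_i|>v\}}\,dv$. Write $G_i=\int_0^\infty(\mathbf 1_{\{G_i>r\}}-\mathbf 1_{\{G_i<-r\}})\,dr$ and truncate at $r=C_1\sqrt\lambda$. This shows that the inner sum differs from its mean by $O(\lambda\sqrt{\pi(v)}+\lambda^{3/2})$. The range $v>v_1$ contributes at most $\sigma$ to the mean of the integral, and
\[
\int_0^{v_1}D'\sqrt\pi\le\int_0^{\Delta_0}\min\{\sqrt m,\Delta_0/r\}\,dr=O(\lambda\Delta_0).
\]
Thus $\ip G{D(z)}=(t/\sigma)\,m\E[gD(Z_\sigma)]+O(\lambda^2\Delta_0)$. The same argument applies to $H$ and proves \eqref{gradeq}. The last claim follows because the tangential derivative is $O(\lambda^2)$ wherever $\Delta\ge\lambda^3\bar\sigma$.
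\end{proof}

To allow a discretization of $t$, we enlarge $\mathcal U(w_t)$ to
\[
\mathcal A_t=\{u:\|u\|_2=1,\ B^Tu=0,\ \ip{w_t}u\ge F(w_t)\|u\|_{p^*}-\bar t/m\}.
\]
Since $F$ is $1$-Lipschitz and $\|u\|_{p^*}\le\sqrt m$,
\begin{equation}\label{approx}
\mathcal U(w)\subset\mathcal A_t\qquad\text{whenever }\|w-w_t\|_2\le\bar t/m^2 .
\end{equation}

\begin{proposition}\label{transfer}
Fix $\beta\in(0,1/10)$. Let $c\asymp\sqrt{k\lambda}$, let $a_*=k/(c\sqrt m)$, and let $\mathcal T\subset\mathbb{R}$ be a deterministic set of size $N^{O(1)}$. W.h.p.\ the following holds for all $t\in\mathcal T$.
\begin{enumerate}
\item[(a)] Suppose that $\sqrt m\rho\le(1-\beta)c$ for all $(\sigma,D)$ with $\sigma\ge|t|/2$ and $a\le(1+4\beta)a_*$. Then $\ip Gu<c$ on $\mathcal A_t$.
\item[(b)] Suppose that $t\ge1/m$, and that $\sqrt m\rho\ge(1+2\beta)c$ for all $(\sigma,D)$ with $t\le\sigma\le t(1+k/c^2)$ and $(1-2\beta)a_*\le a\le a_*$. Then $\ip Gu>c$ on $\mathcal A_t$, and
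\begin{equation}\label{close}
\dist(w_t,F(w_t)\Bp)\le2tk/c .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Condition on $(n,G)$. W.h.p.\ the conclusion of Lemma \ref{grad} then has probability at least $9/10$ over $H$. Fix $t\in\mathcal T$. All estimates below are uniform in $t$.

\emph{Step 1: reduction to $\Delta$.} For $0<\epsilon<\|w_t\|_p$, the cones
\[
\mathcal C_\epsilon=\{u:\ip{w_t}u\ge\epsilon\|u\|_{p^*}\}
\]
decrease continuously from a half-space to, almost surely, a ray. Choose $\epsilon$ with $\delta(\mathcal C_\epsilon)=k+\lambda\sqrt k$. By the kinematic bound, $F(w_t)\ge\epsilon$ except with probability $Ce^{-\lambda^2/C}$.

Let $A$ be the set of unit vectors with $\ip{w_t}u\ge\epsilon\|u\|_{p^*}-\bar t/m$ that satisfy $\ip Gu\ge c$ in case (a), or $\ip Gu\le c$ in case (b). It depends on neither $B$ nor $H$. We shall prove that, with probability at least $1/2$ over $H$,
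\begin{equation}\label{goal}
\ip Hu\le(1-\beta^2/3)\sqrt k\qquad\text{for all }u\in A .
\end{equation}
By Gaussian concentration, the expected supremum then obeys the same bound up to $O(1)$. By escape through a mesh, $\ker B^T$ misses $A$ except with probability $e^{-k/C}$. A union bound over $\mathcal T$ gives the claims on $\mathcal A_t$.

Write $\Delta=\Delta_\epsilon$. The polar of $\mathcal C_\epsilon$ is generated by $\epsilon\Bp-w_t$, so
\[
\|\Pi_{\mathcal C_\epsilon}H\|_2=\inf_{\tau>0}\Delta(t,\tau)/\tau .
\]
This variable has variance at most one. It therefore lies in $[\sqrt k,\sqrt k+\lambda]$ with probability at least $9/10$. Assume this and Lemma \ref{grad}. Then there is $\tau_*>0$ with
\begin{equation}\label{touch}
\Delta(t,\tau_*)\le(\sqrt k+2\lambda)\tau_*,\qquad\text{while}\qquad\Delta(t,\tau)\ge\sqrt k\,\tau\quad\text{for all }\tau>0 .
\end{equation}
Pairing $u\in A$ with $n+t'G+\tau H-v$, where $v\in\epsilon\Bp$, gives
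\begin{equation}\label{key}
(t'-t)\ip Gu+\tau\ip Hu\le\Delta(t',\tau)+\bar t/m\qquad\text{for all }t',\tau .
\end{equation}
Put $\tau_0=\bar t\sqrt k/c$ and $d=\sqrt k\,\tau_0$. By \eqref{range},
\[
\tau_0=o(\bar t),\qquad d/c=o(\bar t),\qquad\lambda^3\bar t=o(d),\qquad\lambda^3=o(\sqrt k).
\]

\emph{Step 2: part (a) when $\tau_*\le(1+\beta)\tau_0$.} Keep $\tau=\tau_*$ and let $t'$ increase from $t$ to $t+\beta d/c$. On this segment $\bar\sigma=(1+o(1))\bar t$. At points where $\lambda^3\bar\sigma\le\Delta\le(1+3\beta)d$, we claim that
\[
\partial_{t'}\Delta\le(1-\beta+o(1))c .
\]
If $\sigma\ge1/m$, then \eqref{gradeq} gives $a\le(1+4\beta)a_*$, and the hypothesis applies. If $\sigma<1/m$, then $\sqrt m\rho\le C$ by Lemma \ref{scalar}(a). This proves the claim.

Initially $\Delta\le(1+\beta+o(1))d$, so the level $(1+3\beta)d$ is never reached. At the endpoint, \eqref{key} gives
\[
\beta d+\tau_*\ip Hu\le(\sqrt k+2\lambda)\tau_*+\beta(1-\beta)d+o(d).
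\]
Since $d\ge\sqrt k\,\tau_*/(1+\beta)$, \eqref{goal} follows.

\emph{Step 3: part (a) when $\tau_*>(1+\beta)\tau_0$.} Put $\tau=\tau_*/(1+\beta)$ and $t'=(t^2+(2\beta+\beta^2)\tau^2)^{1/2}$. The points $(t',\tau)$ and $(t,\tau_*)$ lie on the same circle, so $\Delta(t',\tau)\le(1+\beta+o(1))\sqrt k\,\tau$. As $\bar t<c\tau/\sqrt k$,
\[
c(t'-t)\ge\frac{c(2\beta+\beta^2)\tau^2}{2\bar t+\tau}\ge\big(\beta+\beta^2/2-o(1)\big)\sqrt k\,\tau .
\]
Now \eqref{key} gives $\ip Hu\le(1-\beta^2/2+o(1))\sqrt k$.

\emph{Step 4: part (b).} Let $\tau_1=(1-\beta)\tau_0$. By \eqref{touch} and continuity, there is $\epsilon_1\ge\epsilon$ with $\Delta_{\epsilon_1}(t,\tau_1)=\sqrt k\,\tau_1$. At this point \eqref{gradeq} gives $a=(1-\beta+o(1))a_*$. The hypothesis then yields
\[
\partial_\tau\Delta_{\epsilon_1}(t,\tau_1)\ge\big((1+2\beta)(1-\beta)-o(1)\big)\sqrt k\ge(1+\beta/2)\sqrt k .
\]
By convexity, for $\tau\ge\tau_1$,
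\[
\Delta(t,\tau)\ge\Delta_{\epsilon_1}(t,\tau)\ge\sqrt k\,\tau+\tfrac\beta2\sqrt k\,(\tau-\tau_1).
\]
Comparison with \eqref{touch} shows that $r:=\tau_*/\tau_0\le1-\beta+o(1)$.

Move along the circle to $\tau=\tau_0$ and $t'=(t^2-(1-r^2)\tau_0^2)^{1/2}$. There $\Delta\le(r+o(1))d$ and $c(t-t')=(1-r^2+o(1))d/2$. By \eqref{key},
\[
\frac{\ip Hu}{\sqrt k}\le r+\frac{1-r^2}2+o(1)=1-\frac{(1-r)^2}2+o(1),
\]
which proves \eqref{goal}.

Finally, for $0\le\tau\le\tau_*$, \eqref{gradeq} gives $\partial_\tau\Delta(t,\tau)\ge-C\lambda^2$ wherever $\Delta\ge\lambda^3\bar\sigma$. Hence
\[
\dist(w_t,\epsilon\Bp)=\Delta(t,0)\le\Delta(t,\tau_*)+o(d)\le2d .
\]
The left side does not involve $H$, and $F(w_t)\ge\epsilon$. This proves \eqref{close}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) Let $c^2=(1-\eta/2)K$. Choose $\beta=\beta(\eta)$ so small that $(1+4\beta)R\le(1-2\beta)^2c^2$. We verify the hypothesis of Proposition \ref{transfer}(a) for all $\sigma>0$. It suffices to show that $\limsup\sqrt m\rho/c\le1-2\beta$ along every sequence $(\sigma,D)$ with $a\le(1+4\beta)a_*$. Note that $sL$ and $m/p$ are $O(c^2)$. After passing to a subsequence, one of three cases holds.
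\begin{itemize}
\item Suppose $p\varsigma\to\infty$, which includes $p=\infty$. Apply Lemma \ref{scalar}(b) with $\Lambda=\min\{L,\sqrt{p\varsigma}\}$. The bracket tends to one. The quantity $m\varsigma\sqrt\Lambda e^{-\Lambda}$ is at most $s\sqrt L$ if $\Lambda=L$, and is $o(m/p)$ otherwise. Thus
\[
\sqrt m\rho\le(1+4\beta)Lk/c+o(c)\le(1-2\beta+o(1))c .
\]
\item Suppose $p\varsigma=O(1)$ and $pk>m$. Lemma \ref{scalar}(a) gives $m\rho^2=O(k)=o(c^2)$.
\item Suppose $p\varsigma=O(1)$ and $pk\le m$. Then $a=o(p^{-1/2})$, and Lemma \ref{scalar}(c) gives $\sqrt m\rho\le\sqrt{m/\kappa_p}+o(c)\le(1-2\beta+o(1))c$.
\end{itemize}
Take $\mathcal T=m^{-4}\mathbb Z\cap[-m^3,m^3]$. W.h.p.\ $\|G\|_2\le2\sqrt m$. By \eqref{approx}, every $\mathcal U(w_{t'})$ then lies in some $\mathcal A_t$ with $t\in\mathcal T$; for $|t'|>m^3$, first multiply $w_{t'}$ by $m^3/|t'|$. Proposition \ref{transfer}(a) and Lemma \ref{off} give $\ip Gu<c<\Gamma(u)$ on all these sets. Lemma \ref{cert}(a) proves (i).

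(ii) Let $c^2=(1+\eta/2)K$, and choose $\beta=\beta(\eta)$ with $R\ge(1+5\beta)^2c^2$. We find a radius $\epsilon$ and a bounded interval $[t_-,t_+]$ on which the hypothesis of Proposition \ref{transfer}(b) holds, such that w.h.p.
\begin{equation}\label{between}
F(w_{t_-})<\epsilon<F(w_{t_+}).
\end{equation}
The proposition is applied to an $m^{-4}$-net of this interval that contains its endpoints.

\emph{Case 1: $R=m/\kappa_p$.} With $\sigma_p$ and $\beta'$ from Lemma \ref{kappa}, put
\begin{equation}\label{radius}
t_\pm=(1\pm\beta')\sigma_p,\qquad\epsilon^p=m\,\E|Z_{\sigma_p}|^p .
\end{equation}
Here $m/p\gtrsim k\lambda$, so $a_*=o(p^{-1/2})$ and $t_-\ge1/m$. The hypothesis follows from Lemma \ref{scalar}(c) and Lemma \ref{kappa}(a).

For $t=t_\pm$, \eqref{close} and the convexity of $\|\cdot\|_p^p$ give
\[
\|w_t\|_p^p\ge F(w_t)^p\ge\|w_t\|_p^p-2pt\,(k/c)\,\|\psi(w_t)\|_2 .
\]
We have $pt=O(1)$ and $k/c=o(\sqrt{m/p})$. By \eqref{mom}, $\E\|w_t\|_p^p\asymp m/p$, while $\operatorname{Var}\|w_t\|_p^p$ and $\E\|\psi(w_t)\|_2^2$ are $O(m/p)$. Hence both $\|w_t\|_p^p$ and $F(w_t)^p$ equal $(1+o(1))m\E|Z_t|^p$ in probability. Lemma \ref{kappa}(b) gives \eqref{between}.

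\emph{Case 2: $R=sL>m/\kappa_p$.} Now $L\asymp\lambda$, $p\gtrsim e^L/L$ and $a_*^2=e^{-L+o(L)}$. Put $\epsilon=\sqrt L$ and $t_+=1$, and let $t_-$ be a small positive constant. Lemma \ref{scalar}(d) gives
\[
\sqrt m\rho\ge(1-2\beta-o(1))Lk/c\ge(1+2\beta)c,
\]
so the hypothesis holds. If $t_-$ is small enough, then w.h.p.\ $F(w_{t_-})\le m^{1/p}(1+t_-\|G\|_\infty)<\epsilon$. Also, w.h.p.\ at least $me^{-L/2+o(L)}\ge k$ entries of $w_1$ exceed $\epsilon+1$. Thus $\dist(w_1,\epsilon\Bp)\ge\sqrt k>2k/c$, and \eqref{close} forces $F(w_1)>\epsilon$.

In both cases, let $t$ be the smallest point of $[t_-,t_+]$ with $F(w_t)=\epsilon$, and let $h$ be the corresponding minimizer. Select $u\in\mathcal U(w_t)$ as a function of $(n,G,B)$. By \eqref{approx}, Proposition \ref{transfer}(b) and Lemma \ref{off}, w.h.p.\ $\ip Gu>c\ge\Gamma(u)$.

It remains to check the signs of $\hat x$ in \eqref{param}. W.h.p.\ the smallest singular value of $B$ is at least $\sqrt m/2$. Since $\|Bh\|_p\le2\|w_t\|_p$,
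\begin{equation}\label{hbound}
\|h\|_2\le4m^{-1/p}\|w_t\|_p=O(\sqrt\lambda).
\end{equation}
Multiplying $B$ on the right by an orthogonal matrix leaves $F$ and $t$ unchanged and rotates $h$. The direction of $h$ is therefore uniform, and w.h.p.\ $\|Vh\|_\infty=O(\lambda/\sqrt s)$. Also $\|b\|_\infty/\|b\|_2\le1/(\theta\sqrt s)$. Hence $\|\hat x-x\|_\infty=o(1)$, the signs agree, and Lemma \ref{cert}(b) proves (ii).

(iii) Put $\sigma=\|\hat x-x\|_2$. Then $\sigma\ge t\gtrsim1/p$. Apply the relative deviation bound to half-spaces of $\mathbb{R}^{s+1}$ and the rows of $(n,\Phi_S)$. Since $\PP(|Z_\sigma|>1)\gtrsim\min\{\sigma,1\}$,
\[
Cm/p\ge\epsilon^p\ge\#\{i:|(y-\Phi\hat x)_i|>1\}\ge m\min\{\sigma,1\}/C-CsL .
\]
In Case 1 we have $sL\lesssim m/p$, so $\min\{\sigma,1\}\le C/p$. This proves the claim for $p>C$. For $p\le C$, the first inequality in \eqref{hbound} gives $\sigma=O(1)$.
\end{proof}

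\begin{proof}[Proof of Proposition \ref{exact}]
Repeat the proof of Lemma \ref{cert}(a) with $tG$ in place of $w_t$. It gives $\ip Gu\ge\Gamma(u)\ge0$ and $t\ip Gu=\epsilon\|u\|_{p^*}>0$. Thus $t>0$ and $u\in\mathcal U(G)$.

Introduce an independent uniform vector $n$, for the analysis only. By \eqref{approx}, $\mathcal U(G)\subset\mathcal A_{m^3}$. Take $c^2=1.9\,s\lambda$ and $\beta=1/50$. For $\sigma\ge m^3/2$ and $\Lambda=L\le\lambda$, the bracket in Lemma \ref{scalar}(b) is at least $3/5-o(1)$. So $a\le(1+4\beta)a_*$ implies
\[
\sqrt m\rho\le\tfrac53(1+4\beta)Lk/c+o(c)\le(0.95+o(1))c .
\]
By Proposition \ref{transfer}(a), $\ip Gu<c$ on $\mathcal U(G)$. Since $K=2s\lambda$, Lemma \ref{off} with $\eta=1/10$ gives $\Gamma(u)>c$ there. Hence no such solution exists.
\end{proof}

\begin{remark}
Suppose $m/(s\log N)\to\infty$ and $sL\le K$; the latter always holds if $\theta=1$ and $m\le N$. Then the largest exponent that recovers the support is $(2/e+o(1))\,m/K$. At any fixed fraction of this exponent, the decoder returns the exact signed support and has error of order $\alpha s\log N/m$.
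\end{remark}

\begin{remark}
The proofs use the independence of $n$ and $\Phi$. Theorem \ref{main} holds for any noise that is uniform on the cube and independent of $\Phi$. It makes no claim about the quantizer without dither.
\end{remark}

\section{Numerical Values}\label{sec:num}

This section evaluates the formulas above. It does not report simulations.

\subsection{Choice of the radius}

When $R=m/\kappa_p$, the radius \eqref{radius} for a general bin width is
\[
\epsilon=\frac\alpha2\big(m\,\E|U+\sigma_pg|^p\big)^{1/p}.
\]
By \eqref{limit}, $\epsilon^p\sim\sqrt e\;\E\|n\|_p^p$ as $p\to\infty$. Thus it is enough to enlarge the expected $p$-th power of the noise norm by the factor $\sqrt e$. When $R=s\log(m/s)>m/\kappa_p$, the radius is $\frac\alpha2\sqrt{\log(m/s)}$.

\subsection{Examples}

The experiments in \cite{liu} use $p=2$, $10$ and $\infty$. For $p=2$ and $\theta=1$, \eqref{mstar} agrees with the threshold of \cite{wain}.

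For $p=10$, we use the identity, valid for even $j$,
\[
\E Z_\sigma^j=\frac1{j+1}\sum_{i=0}^{j/2}\binom{j+1}{2i}(2i-1)!!\,\sigma^{2i}.
\]
At $\sigma^2=1/50$ it gives $\E Z_\sigma^8\approx0.20905$ and $\E Z_\sigma^{18}\approx0.73220$, so $\kappa_{10}<10.4$. As $\sigma\to\infty$, the uniform term becomes negligible and $\kappa_{10}(\sigma)\to17!!/(9!!)^2>38.5$.

For $p=\infty$, suppose that $\widetilde T$ contains a fraction $\phi$ of $S$ and that $|\widetilde T\setminus S|\le N^{\theta^2}$. Then
\[
m^*=s\,N^{2(1-\phi+\phi\theta^2)} .
\]
Without prior information this is $sN^2$. For the values $\phi=\theta=1/2$ used in \cite{liu} it is $sN^{5/4}$, and for $\phi=1$, $\theta=1/2$ it is $s\sqrt N$. The exponent is below one exactly when $\phi(1-\theta^2)>1/2$. Exact support recovery with the $\ell_\infty$ constraint from $N^{1-\delta}$ measurements, for a fixed $\delta>0$, therefore requires that more than half of the support be known and that $\theta<1/\sqrt2$.

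\end{document}
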